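# Exact $k$-means with bounded total runtime

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of Lloyd's $k$-means algorithm is usually bounded by multiplying the cost of one iteration by the number of iterations. For $N$ points perturbed by Gaussian noise of width $\sigma$, the standard smoothed bound makes this product about $N^{35}$. We bound the run as a whole. For fixed $k$ and fixed dimension, and from any initial centroids, we show that Lloyd's algorithm converges within $\tilde O(N^{3/2})$ iterations and that its first $T$ iterations make only $\tilde O(N+N^{3/4}\sqrt T)$ reassignments in total. We also give a tree algorithm that reproduces every iteration exactly in $\tilde O(1)$ time per reassignment. An entire run therefore takes $\tilde O(N^{3/2})$ time, and its first $\sqrt N$ iterations together take nearly linear time. Here $\tilde O$ hides a polynomial in $\log N$ and $1/\sigma$.

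## 1. Introduction

Given $N$ points in $\mathbb R^d$ and $k$ initial centroids, Lloyd's algorithm alternates two steps until no centroid moves:

1. Give each point to its nearest centroid, called its *owner*.
2. Move each centroid to the mean of the points it owns.

Fast exact implementations exploit the observation that few points change owner after the first iterations. Curtin (2016) does this by *coalescing* a tree built on the points, so that subtrees whose owners cannot change are skipped. That paper bounds one iteration by $O(N+k\log k)$, under assumptions on the data and centroids, and leaves open how to account for coalescing. Coalescing saves nothing in an iteration that changes most owners, so such an account has to consider many iterations together.

We determine an upper bound for the whole run in the standard smoothed model, where an adversary places the points and Gaussian noise is then added. Table 1 summarizes the results.

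| Quantity | Earlier bound | This paper |
|---|---|---|
| iterations to convergence | $O(N^{kd})$ or $\tilde O(N^{34})$ | $\tilde O(N^{3/2})$ |
| reassignments in $T$ iterations | $NT$ | $\tilde O(N+N^{3/4}\sqrt T)$ |
| time for $T$ iterations | about $N+T+(NT)^{d/(d+1)}$ | $\tilde O(N+N^{3/4}\sqrt T)$ |
| **time to convergence** | row 3, with $T$ from row 1 | $\tilde O(N^{3/2})$ |

*Table 1: Bounds for fixed $k$ and fixed $d\ge2$. Sources are given in Section 2.*

The results have the following features.

- **Total runtime.** The guarantee covers the run up to an exact fixed point, and the exponent of $N$ is independent of $k$ and $d$.
- **No assumptions on centroids or clusters.** The initial centroids may be chosen after seeing the noisy data. Clusters may overlap or be tiny.
- **Exact coalescing.** Our algorithm skips a subtree if and only if none of its points changes owner.
- **Existing pruning rules.** For balanced clusters, we also bound the work of the usual triangle-inequality rule, with polynomial dependence on $k$ and $d$.

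Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 describes two pruning strategies, and Section 5 gives the algorithm. Section 6 states the theorems, and Section 7 discusses their limits. Complete proofs are in the appendix.

## 2. Scaling whole runs

One line of work makes iterations cheaper. Pelleg and Moore (1999) and Kanungo et al. (2002) assign whole $kd$-tree nodes at once. Elkan (2003), Hamerly (2010) and Ding et al. (2015) carry distance bounds between iterations. Curtin (2016) combines both ideas with a second tree on the centroids.

For fixed $k$ and $d$, cluster means can also be computed by simplex range searching (Matoušek, 1993). This gives row 3 of Table 1, up to a factor $N^\varepsilon$, and fits about $N^{1/d}$ iterations into nearly linear time. We reach $\sqrt N$ iterations in every fixed dimension.

A second line of work counts iterations. There are $O(N^{kd})$ for fixed $k$ and $d$ (Inaba et al., 1994), and there can be exponentially many when $k$ grows (Vattani, 2011). Har-Peled and Sadri (2005) give bounds in terms of spread, on the line and for variants of the method. Lu and Zhou (2016) treat separated mixtures with a good initialization.

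Smoothed analysis of $k$-means began with Arthur and Vassilvitskii (2009) and Manthey and Röglin (2009). Arthur, Manthey and Röglin (2011) proved the bound $O(N^{34}k^{34}d^8\sigma^{-6}\log^4N)$ and expressed the hope that a small polynomial would follow. We obtain one for fixed $k$, $d$ and $\sigma$. From these papers we borrow the practice of charging a reassignment to its distance from a bisector.

A third line treats Lloyd's algorithm as a descent method. Pokojovy et al. (2026) derive an $O(1/t)$ stationarity rate. Portales et al. (2024) prove convergence for subanalytic densities using the Kurdyka–Łojasiewicz inequality, and note that their technique does not apply to finite datasets. We use a quantitative relative of that inequality, the theory of near-critical values (Yomdin, 1983), down to the scale of the sampling error. Below that scale we use a counting argument.

## 3. Trees and smoothed data

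An adversary chooses $a_1,\dots,a_N\in[0,1]^d$ and $0<\sigma\le1$. The dataset $S$ consists of the points $a_i+\sigma g_i$, where the $g_i$ are independent standard Gaussian vectors. By conditioning on the components, this includes samples from any mixture of Gaussians with covariance $\sigma^2I$ and means in the cube.

Except in the first part of Theorem 5, $k$ and $d$ are constants. The notation $\tilde O(X)$ means at most $\kappa(\sigma^{-1}\log N)^\kappa X$, with $\kappa$ depending only on $k$ and $d$. *With high probability* means with probability $1-e^{-\Omega(\log^2N)}$. Time counts arithmetic operations and comparisons on reals.

For centroids $C=(c_1,\dots,c_k)$, ties in distance go to the smaller index. The *cell* $V_j(C)$ is the set of points of $\mathbb R^d$ owned by $c_j$. It is empty or an intersection of at most $k-1$ open or closed halfspaces, so it is convex. As in Arthur et al. (2011), a centroid that owns no data point is deleted. The *potential* is
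$$\Phi(C)=\frac1N\sum_{x\in S}\min_j\|x-c_j\|^2 .$$
A *reassignment* is a change of one point's owner between consecutive iterations.

We build a $kd$-tree on $S$ by median splits, with one point per leaf. Its depth is $\lceil\log_2N\rceil$. Coordinates are almost surely distinct, so the descendant points of each node $\mathscr N$ are exactly the points of $S$ in some box. Since $k$ is fixed, we need no tree on the centroids.

## 4. Pruning strategies

**Strategy one: drift bounds.** This is the basic rule of Hamerly (2010), which also underlies the third and fourth strategies of Curtin (2016). To *examine* a point, compute its distances to all centroids, and store the smallest as $\operatorname{ub}$ and the second smallest as $\operatorname{lb}$. After each iteration, add the movement of the owner to $\operatorname{ub}$ and subtract the largest centroid movement from $\operatorname{lb}$. The owner cannot change while $\operatorname{ub}<\operatorname{lb}$. The point is examined again when this inequality fails.

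A tiny cluster whose centroid moves far can invalidate all of these bounds while changing almost no owners. The next strategy avoids that problem.

**Strategy two: hull vertices.** For each node $\mathscr N$ and index $j$, store $\operatorname{hull}_j(\mathscr N)$, the vertices of the convex hull of the descendant points owned by $c_j$. After the centroids move, prune $\mathscr N$ if all of its stored vertices keep their owners.

The rule is valid because cells are convex. The same fact justifies the bounding-box tests of Pelleg and Moore (1999) and Kanungo et al. (2002). Our vertices are data points, however, so a failed test always exhibits a real reassignment. A node shared by several clusters can also be pruned.

## 5. The hull-tree $k$-means algorithm

Besides the hulls, the algorithm maintains the size $n_j$ and the vector sum $\operatorname{sum}_j$ of each cluster.

```
Algorithm 1: hull-tree k-means
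  build the tree on S
  find all owners by brute force; compute each n_j and sum_j
  compute the hulls from the leaves upward
  loop
      delete every centroid with n_j = 0
      set c_j = sum_j / n_j for the others
      if no centroid moved, return the centroids
      Update(root)
```

```
Algorithm 2: Update(node)
  if, for every j, c_j still owns all of hull_j(node), return
  if node is a leaf
      give its point to the new owner
      adjust the sizes, the sums and the hulls of this leaf
  else
      Update(left); Update(right)
      for every j, set hull_j(node) to the hull vertices of
          the union of hull_j(left) and hull_j(right)
```

A point is a hull vertex exactly when it is not a convex combination of at most $d+1$ other points. The last line therefore takes time polynomial in the list lengths. The potential can be read off from the sizes, the sums and $\sum_x\|x\|^2$, so a stopping tolerance is easy to add.

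## 6. Theoretical results

We sketch the main arguments here and prove them in the appendix. Each high-probability statement holds simultaneously for all initial centroids and for all $T$ up to the length of the run.

**Theorem 1.** *Algorithm 1 produces the same owners and centroids as brute-force Lloyd's algorithm in every iteration. It uses $O(N\log N)$ memory.*

**Theorem 2.** *With high probability, the setup of Algorithm 1 takes $\tilde O(N)$ time, and each later iteration with $r$ reassignments takes $\tilde O(1+r)$ time.*

*Proof.* (Sketch; see A.3.) Only ancestors of reassigned points fail the pruning test. The points of $S$ in any polyhedron with $O(1)$ facets have only $\tilde O(1)$ hull vertices, so each visit is cheap. ∎

The next theorem concerns Lloyd's algorithm itself, however it is implemented.

**Theorem 3.** *With high probability, Lloyd's algorithm converges within $\tilde O(N^{3/2})$ iterations, and its first $T$ iterations make $\tilde O(N+N^{3/4}\sqrt T)$ reassignments in total.*

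*Proof.* (Sketch; see A.4–A.6.) Let $\eta_t$ be the drop in potential in iteration $t$. There are three steps.

First, $T$ iterations make $\tilde O(N+T+N\sum_t\sqrt{\eta_t})$ reassignments. The difficulty is that nearby centroids can exchange many points at little cost. We show that such centroids either own few points or force a large drop.

Second, $\Phi$ and its gradient are within $\tilde O(N^{-1/2})$ of those of a semialgebraic function of low complexity. Such a function has few near-critical values. Hence, for $s\ge N^{-1/2}$, the iterations with $\eta_t\le s^2$ have total drop $\tilde O(s)$.

Third, during a stretch of drops well below $N^{-2}$, only $\tilde O(1)$ points can ever change owner. No assignment repeats, so the stretch is short. The slow iterations thus spend a budget of $\tilde O(N^{-1/2})$ at an average rate of at least $N^{-2}/\tilde O(1)$. ∎

Together these give the main result.

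**Theorem 4.** *With high probability, Algorithm 1 has the following total runtimes, including setup.*

1. *The first $T$ iterations take $\tilde O(N+N^{3/4}\sqrt T)$ time.*
2. *The run to exact convergence takes $\tilde O(N^{3/2})$ time. This also holds in expectation.*
3. *If the run is stopped once an iteration lowers the sum of squared distances $N\Phi$ by less than $\sigma^2$, it takes $\tilde O(N)$ time.*

Reading the input takes $\Omega(N)$ time. For constant $\sigma$, part 3 is therefore optimal up to logarithmic factors, as is part 1 for $T\le\sqrt N$. The tolerance in part 3 is strict: it is the noise variance of one coordinate of one point.

The same analysis applies to drift bounds when no cluster is tiny.

**Theorem 5.** *Let $2\le k\le N$ and $d\le N$ be arbitrary. With high probability the following holds for all $\beta>0$. If every cluster has at least $\beta N$ points in each of the first $T$ iterations, then strategy one makes at most*
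$$\operatorname{poly}(k,d,1/\sigma,1/\beta,\log N)\,(N\sqrt T+T)$$
*examinations in those iterations. For fixed $k$ and $d$, it makes $\beta^{-3/2}\,\tilde O(N+N^{3/4}\sqrt T)$.*

## 7. Conclusion and future directions

On smoothed data with fixed $k$ and $d$, coalescing can be made exact, and the resulting algorithm completes a run in $\tilde O(N^{3/2})$ time.

Two limits remain. First, we have not proved nearly linear time for exact convergence, and we do not know whether the exponent $3/2$ is tight. The loss comes from iterations whose potential drop is below $1/N$.

Second, the exponent hidden in $\tilde O$ grows with $k$ and $d$. For growing $k$ or $d$, or for very small $\sigma$, our iteration bound does not replace that of Arthur et al. (2011). Only Theorem 5 addresses large $k$. The guarantees are asymptotic, and we report no experiments.

## A. Supplementary material

### A.1 Correctness proof

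*Proof of Theorem 1.* Assume the stored data describe the previous assignment. If a node passes the test, the new cell $V_j$ contains $\operatorname{hull}_j(\mathscr N)$ for each $j$. By convexity it contains every descendant point previously owned by $c_j$. If the node fails, one of its stored points has changed owner. So a node is pruned exactly when none of its descendant points changes owner.

The data in a pruned subtree remain valid, and a failed leaf is corrected directly. The hull of a union is the hull of the two sets of hull vertices. By induction on height, `Update` therefore restores all stored data. Each level of the tree stores each point at most once, which gives the memory bound. ∎

### A.2 Properties of smoothed data

Assume $N\ge\max(3,d)$. Let $Q=[-\ln N,1+\ln N]^d$, and let $R$ be its diameter. Let $f$ be the average of the $N$ Gaussian densities, and put
$$\mu(P)=\int_{P\cap Q}f,\qquad \nu(P)=|S\cap P|/N .$$
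The set within distance $w$ of a hyperplane has $\mu$-measure at most $w/\sigma$. Also, $\nabla\ln f(x)$ is a convex combination of the vectors $(a_i-x)/\sigma^2$, so
$$\|\nabla\ln f\|\le R/\sigma^2\quad\text{on }Q. \tag{1}$$
A *$q$-region* is a Boolean combination of at most $q$ halfspaces, possibly intersected with $Q$.

**Lemma 1.** *For $q\ge2$ there is $b=O\big(q(2^q+qd\ln(N/\sigma)+\ln^2N)\big)$, with $b\ge1$, such that with high probability $S\subset Q$ and every $q$-region $P$ satisfies*
$$\nu(P)\le2\mu(P)+\frac bN,\qquad \mu(P)\le2\nu(P)+\frac bN,\qquad |\nu(P)-\mu(P)|\le\frac b{\sqrt N}.$$

*Proof.* We have $\Pr[S\not\subset Q]\le2Nd\,e^{-(\ln N)^2/2}$.

Let $\xi=\sigma/(2NR)$. A *grid halfspace* is a set $\{x:\langle u,x\rangle\le\theta\}$, where $u$ lies in a fixed $\xi$-net of the unit sphere and $\theta\in[-3R,3R]$ is a multiple of $\xi R$. There are $(N/\sigma)^{O(d)}$ of these.

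On $Q$, every halfspace agrees with some grid halfspace except within distance $2\xi R=\sigma/N$ of the boundary of the latter. Each such *grid slab* has measure at most $1/N$. So on $Q$, every $q$-region agrees outside $q$ grid slabs with a Boolean combination of $q$ grid halfspaces.

The number of these combinations and slabs is $M\le2^{2^q}(N/\sigma)^{O(qd)}$. Put $v=\ln M+\ln^2N$. For each such set $P'$, the count $|S\cap P'\cap Q|$ is a sum of independent indicators with mean $N\mu(P')$. By Bernstein's inequality, it is within $\sqrt{2N\mu(P')v}+v$ of its mean, except with probability $2e^{-v}$.

Take a union bound. Each grid slab then holds $O(v)$ points, and every $q$-region satisfies
$$|\nu(P)-\mu(P)|\le\sqrt{2\mu(P)v/N}+O(qv/N).$$
Since $\mu(P)\le1$ and $\sqrt{2\mu v/N}\le\mu/2+v/N$, the claims hold with $b=O(qv)$. ∎

Through A.6 we take $q=k+2d$, so that $b=\tilde O(1)$, and we assume the conclusion of Lemma 1. The remaining lemmas are deterministic. In particular,
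$$\text{at most }2Nw/\sigma+b\text{ points lie within distance }w\text{ of any hyperplane.} \tag{2}$$

### A.3 Iteration runtime proof

**Definition 1.** A point $x$ of a finite set $X$ is *$h$-shallow in $X$* if some closed halfspace containing $x$ contains at most $h$ points of $X$.

Hull vertices are $1$-shallow. The next lemma adapts the Macbeath-region argument for random points in a polytope (Bárány and Larman, 1988). We need it to hold for polyhedra that depend on the data.

**Lemma 2.** *Let $P$ be an intersection of at most $k+2d$ open or closed halfspaces, and let $h\ge1$. Then $\tilde O(h)$ points are $h$-shallow in $S\cap P$.*

*Proof.* Cut $Q$ into $\tilde O(1)$ cubes of diameter at most $\sigma^2/R$. By (1), $f$ varies by a factor of at most $e$ on each.

The intersection of a cube with the closure of $P$ either lies in a hyperplane or can be cut into $O(1)$ simplices whose interiors lie in $P$. By (2), these hyperplanes and the simplex boundaries hold $\tilde O(1)$ points in total. It suffices to count the shallow points in one open simplex $\Sigma$.

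Let $\lambda_0,\dots,\lambda_d$ be its barycentric coordinates. At the cost of a factor $d+1$, consider only points where $\lambda_0$ is largest. In the coordinates $(\lambda_1,\dots,\lambda_d)$, the density of $\mu$ on $\Sigma$ lies in $[\phi,e\phi]$ for some $\phi$. Since $\mu(\Sigma)\le1$, we have $\phi\le d!$.

For such a shallow point $x$, consider the box
$$\{y:\ |\lambda_i(y)-\lambda_i(x)|<\lambda_i(x)/d\ \text{ for }1\le i\le d\}.$$
It lies in $\Sigma$, because $\lambda_i(y)>0$ for $i\ge1$ and $\lambda_0(y)>\lambda_0(x)-\frac1d\sum_{i\ge1}\lambda_i(x)\ge0$. It is symmetric about $x$, so the halfspace in Definition 1 contains at least half its volume. That part holds at most $h$ points. Lemma 1 gives
$$\tfrac12(2/d)^d\,\phi\prod_{i=1}^d\lambda_i(x)\le(2h+b)/N. \tag{3}$$

Let $E=\lceil\log_2N\rceil$, and let $n_i$ be the largest integer in $[0,E]$ with $\lambda_i(x)\le2^{-n_i}$. Then $x$ lies in
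$$B=\{y\in\Sigma:\lambda_i(y)\le2^{-n_i}\text{ for }1\le i\le d\}.$$
If some $n_i=E$, then $\mu(B)\le e\,d!/N$. Otherwise $2^{-n_i}<2\lambda_i(x)$ for all $i$, and (3) gives $\mu(B)=O((h+b)/N)$. In both cases $B$ holds $O(h+b)$ points by Lemma 1. There are at most $(E+1)^d$ possible sets $B$. ∎

*Proof of Theorem 2.* Apply Lemma 2, with $h=1$, to the intersection of a node's box and a cell. Every stored list has $\tilde O(1)$ entries, so testing or recomputing a node takes $\tilde O(1)$ time. The tree has $O(N)$ nodes and is built in $O(N\log N)$ time, which gives the setup bound.

By A.1, at most $r(1+\lceil\log_2N\rceil)$ nodes fail the test. Every visited node is the root or a child of a failed node. ∎

### A.4 Charging reassignments to the potential

Call an iteration *regular* if it is not the first and deletes no centroid. At most $k$ iterations are irregular. The regular ones form at most $k$ blocks of consecutive iterations, which we call *phases*.

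At the start of a regular iteration, the centroids are means of clusters lying in disjoint convex cells. They are therefore distinct and lie in $Q$. We work within one phase and write $k$ for its number of centroids.

Iteration $t$ starts from $C^t$, computes the owner map $\pi_t$, and produces $C^{t+1}$. Write
$$p_j^t=\nu(V_j(C^t))\ge1/N,\qquad m_j^t=\|c_j^{t+1}-c_j^t\|,\qquad \eta_t=\Phi(C^t)-\Phi(C^{t+1}).$$
For any labeling $\pi$ of $S$, let $\Phi(\pi,C)=\frac1N\sum_x\|x-c_{\pi(x)}\|^2\ge\Phi(C)$. Expanding around the cluster means gives, for every $C$,
$$\Phi(\pi_t,C)=\Phi(\pi_t,C^{t+1})+\sum_jp_j^t\|c_j-c_j^{t+1}\|^2. \tag{4}$$
Taking $C=C^t$ gives
$$\eta_t=\sum_jp_j^t(m_j^t)^2+\big[\Phi(\pi_t,C^{t+1})-\Phi(C^{t+1})\big]. \tag{5}$$
Both terms are nonnegative, and $\sum_t\eta_t\le R^2$ over the phase.

We first deal with nearby centroids. Emelianenko et al. (2008) prove a qualitative nondegeneracy result for continuous densities. We need a quantitative one for samples.

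**Lemma 3.** *There is $\delta>0$ with $1/\delta=\tilde O(1)$ such that, whenever $c_j^t$ is within distance $\delta$ of another centroid,*
$$p_j^t\le\eta_t/\delta^2+16b/N .$$

*Proof.* Drop the superscript $t$. Put
$$H=2d+R^2/\sigma^2,\qquad M=100k,\qquad \rho=1/(50RHM),\qquad \delta=\rho^k .$$
For $0\le i\le k$, join centroids at distance at most $\rho^i$, and let $J_i$ be the connected component containing $j$. Then $J_0\supseteq\dots\supseteq J_k$ and $|J_k|\ge2$. So $J_i=J_{i+1}$ for some $i<k$. Call this set $J$, and put $\alpha=\rho^i$. Each centroid in $J$ is within $\rho\alpha$ of another one in $J$, and is farther than $\alpha$ from all centroids outside $J$.

Choose $l\in J$ with $p_l$ largest, and $l'\in J\setminus\{l\}$ with $\|c_l-c_{l'}\|\le\rho\alpha$. Define
$$\psi(x)=\frac{\langle x-c_l,\ c_l-c_{l'}\rangle}{\|c_l-c_{l'}\|},\qquad \gamma=10\rho\alpha .$$
On $V_l$ we have $\psi\ge-\rho\alpha/2=-\gamma/20$. We will show that most of cluster $l$ has $\psi>\gamma$, unless the cluster is small.

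Let $K$ be the part of $Q$ that $c_l$ would own if the other centroids of $J$ were removed. It is convex and contains $V_l\cap Q$. Every point of $K$ has its true owner in $J$, so $\nu(K)\le kp_l$.

The cube $Q$ has width at least $2$ in every direction, so some $y'\in Q$ has $|\psi(y')|\ge1$. The point $y=c_l+\frac{\alpha}{2R}(y'-c_l)$ is within $\alpha/2$ of $c_l$. Hence $y\in K$, and $|\psi(y)|\ge\alpha/(2R)$.

Let $A=K\cap\{|\psi|\le\gamma\}$. For $1\le n\le M$, put
$$\theta_n=n/(HM),\qquad A_n=(1-\theta_n)A+\theta_ny\subseteq K .$$
On $A_n$, the function $\psi$ is within $\gamma$ of $\theta_n\psi(y)$. These central values are spaced at least $\alpha/(2RHM)>2\gamma$ apart, so the sets $A_n$ are disjoint. By (1) and $\theta_n\le1/H\le1/2$,
$$\mu(A_n)\ge(1-\theta_n)^de^{-\theta_nR^2/\sigma^2}\mu(A)\ge e^{-H\theta_n}\mu(A)\ge\mu(A)/e .$$
Thus $\mu(A)\le e\mu(K)/M$. Applying Lemma 1 to $A$ and to $K$,
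$$\nu(A)\le\frac{2e}M\Big(2kp_l+\frac bN\Big)+\frac bN\le\frac{p_l}8+\frac{2b}N .$$

If $p_l\le16b/N$ we are done, since $p_j\le p_l$. Otherwise $\nu(A)\le p_l/4$. Then at least three quarters of cluster $l$ has $\psi>\gamma$, and the rest has $\psi\ge-\gamma/20$. Its mean therefore has $\psi\ge\gamma/2$, so $m_l\ge\gamma/2\ge\delta$. By (5), $\eta_t\ge p_l\delta^2\ge p_j\delta^2$. ∎

**Lemma 4.** *There is $\Lambda=\tilde O(1)$, with $\Lambda\ge1$, such that the following holds for $s\ge0$. Any labeling $\pi$ with $\Phi(\pi,C^t)-\Phi(C^t)\le s^2$ differs from $\pi_t$ on at most $\Lambda(1+Ns+N\eta_t)$ points.*

*Proof.* Fix $i\ne j$ and count the points with $\pi(x)=i$ and $\pi_t(x)=j$. If $\|c_i^t-c_j^t\|\le\delta$, there are at most $Np_j^t$, and Lemma 3 applies.

Otherwise, such a point at distance $w$ from the bisector contributes $2w\|c_i^t-c_j^t\|/N\ge2w\delta/N$ to $\Phi(\pi,C^t)-\Phi(C^t)$. All points contribute nonnegatively. So at most $Ns/(2\delta)$ of the points being counted have $w>s$. By (2), at most $2Ns/\sigma+b$ have $w\le s$. Summing over the pairs $(i,j)$ finishes the proof. ∎

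### A.5 Slow iterations have small total drop

We use two facts from real algebraic geometry.

- **Quantifier elimination** (Renegar, 1992). For each $n$ there is $n'$ with the following property. Take a prenex first-order formula over the reals with at most $n$ variables and at most $n$ polynomials, of degree at most $D\ge2$ and with arbitrary real coefficients. It is equivalent to a quantifier-free formula in at most $D^{n'}$ polynomials of degree at most $D^{n'}$.
- **Piecewise smoothness** (van den Dries, 1998, Chapter 7). A semialgebraic function of one real variable is continuously differentiable outside a finite set.

Call a set *tame* if it is defined by a first-order formula with $O(1)$ variables and $O(1)$ polynomials of degree $\tilde O(1)$. By the first fact, a tame subset of $\mathbb R$ is a union of $\tilde O(1)$ points and intervals.

Step 2 below follows the approach to near-critical values of Yomdin (1983) and Kurdyka (1998). We give the argument because we need polynomial dependence on the degree for a nonsmooth function.

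**Lemma 5.** *In any phase, and for every $s\ge N^{-1/2}$,*
$$\sum_{t:\ \eta_t\le s^2}\eta_t=\tilde O(s).$$

*Proof.* The whole sum is at most $R^2$, so assume $s\le1$.

*Step 1: a polynomial density.* In each Gaussian density, replace $e^{-v}$, where $v=\|x-a_i\|^2/(2\sigma^2)$, by its Taylor polynomial of even degree $n$. This overestimates $e^{-v}$ by at most $v^{n+1}/(n+1)!$. On $Q$ we have $v\le R^2/(2\sigma^2)$, so the error is at most $2^{-n}$ once $n\ge eR^2/\sigma^2$. A suitable $n=\tilde O(1)$ therefore gives a polynomial $\tilde f\ge f$ with $\int_Q(\tilde f-f)\le1/N$.

Define the continuous function
$$F(C)=\int_Q\min_j\|x-c_j\|^2\tilde f(x)\,dx\qquad(C\in Q^k),$$
and let $G(C)\in\mathbb R^{kd}$ have blocks $G_j(C)=2\int_{V_j(C)\cap Q}(c_j-x)\tilde f(x)\,dx$.

Within a cell, the superlevel sets of a coordinate of $x-c_j$, or of its square, are $q$-regions. Integrate the last inequality of Lemma 1 over the levels, and then replace $f$ by $\tilde f$. This gives $\epsilon=\tilde O(N^{-1/2})$ such that, for all $t$,
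$$|F(C^t)-\Phi(C^t)|\le\epsilon,\qquad \Big\|G(C^t)-\big(2p_j^t(c_j^t-c_j^{t+1})\big)_j\Big\|\le\epsilon .$$
By (5) and $p_j^t\le1$, it follows that $\|G(C^t)\|\le2\sqrt{\eta_t}+\epsilon$.

For any $C'\in Q^k$, assigning points by the cells of $C^t$ can only overestimate $F(C')$. Since $\int_Q\tilde f\le2$,
$$F(C')\le F(C^t)+\langle G(C^t),C'-C^t\rangle+2\|C'-C^t\|^2 .$$
Put $s'=2s+\epsilon=\tilde O(s)$. Whenever $\eta_t\le s^2$, the point $C^t$ therefore lies in the compact set
$$Z=\{C\in Q^k:\ F(C')\le F(C)+s'\|C'-C\|+2\|C'-C\|^2\text{ for all }C'\in Q^k\}.$$

*Step 2: the set $F(Z)$ is small.* We first check that the graph of $F$ is tame. For a constant $n_0=n_0(k,d)$, the statement $y=F(C)$ is equivalent to the existence of simplices $\Sigma_1,\dots,\Sigma_{n_0}$, possibly degenerate, and points $z_1,\dots,z_{n_0}\in\{c_1,\dots,c_k\}$ such that:

- the simplices have disjoint interiors and union $Q$;
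- $z_i$ is a nearest centroid to every point of $\Sigma_i$;
- $y=\sum_i\int_{\Sigma_i}\|x-z_i\|^2\tilde f(x)\,dx$.

Change variables to the standard simplex. Each integral becomes the absolute value of a determinant times a polynomial of degree $\tilde O(1)$ in $z_i$ and the vertices of $\Sigma_i$. So the graph of $F$ is tame, and hence so are $Z$ and $F(Z)$.

For $y\in F(Z)$, let $\Gamma(y)$ be the lexicographically least point of the compact set $Z\cap F^{-1}(y)$. The graph of $\Gamma$ is tame. For each coordinate $\Gamma_i$, so is the set where $\Gamma_i'$ exists and is positive, and likewise where it is negative. These sets consist of $\tilde O(1)$ points and intervals. On each interval, $\Gamma_i$ is monotone and varies by at most $R$. Hence
$$\int_{F(Z)}\|\Gamma'(y)\|\,dy=\tilde O(1).$$

All but finitely many $y\in F(Z)$ are interior points at which $\Gamma$ is differentiable. At such a point, apply the definition of $Z$ to $C=\Gamma(y)$ and $C'=\Gamma(y+w)$, for small $w>0$:
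$$w\le s'\|\Gamma(y+w)-\Gamma(y)\|+2\|\Gamma(y+w)-\Gamma(y)\|^2 .$$
Dividing by $w$ and letting $w\to0$ gives $1\le s'\|\Gamma'(y)\|$. Integrating shows that $F(Z)$ has length $\tilde O(s)$. Being tame, it also has $\tilde O(1)$ components.

*Step 3: summing the drops.* The intervals $[\Phi(C^{t+1}),\Phi(C^t)]$ have disjoint interiors. Those with $\eta_t\le s^2$ lie within distance $\epsilon+s^2=\tilde O(s)$ of $F(Z)$. By Step 2, that neighborhood has length $\tilde O(s)$. ∎

**Lemma 6.** *In any phase:*

*(a) any $T$ iterations satisfy $\sum_t\sqrt{\eta_t}=\tilde O(1+N^{-1/4}\sqrt T)$;*

*(b) for $0<\tau\le1/N$, at most $\tilde O(N^{-1/2}/\tau)$ iterations have $\eta_t\ge\tau$.*

*Proof.* Take $s=2^iN^{-1/2}$ with $i\ge1$ and $s\le2R$. By Lemma 5, $\tilde O(1/s)$ iterations have $s^2/4<\eta_t\le s^2$. These $O(\log N)$ ranges cover all drops above $1/N$. So there are $\tilde O(\sqrt N)$ such drops, and their square roots sum to $\tilde O(1)$.

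The remaining drops sum to $\tilde O(N^{-1/2})$, again by Lemma 5. Cauchy–Schwarz gives (a). Dividing by $\tau$ gives (b), since $\sqrt N\le N^{-1/2}/\tau$. ∎

### A.6 Total runtime proof

It remains to exclude long stretches of very small drops. The idea of exhausting the assignments of a few movable points appears in Manthey and Röglin (2009, Lemma 8). Lemmas 2 and 4 let us apply it to drops as large as about $N^{-2}$.

**Lemma 7.** *There are $W=\tilde O(1)$ and $0<\tau\le N^{-2}$, with $1/\tau=\tilde O(N^2)$, such that the following holds. Among any $W$ consecutive iterations of a phase, in each of which a centroid moves, one has $\eta_t\ge\tau$.*

*Proof.* Let $h=3\Lambda$. By Lemma 2, there is an integer $n=\tilde O(1)$ such that, for any centroids, at most $n$ points are $h$-shallow in their own clusters. Put
$$W=(n+1)^{(d+1)k^2}+1,\qquad \tau=\frac1{N^2W^2(h+2)} .$$
Number the iterations $0,\dots,W-1$, and suppose that all have $\eta_t<\tau$.

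We show by induction that each $\pi_t$ differs from $\pi_0$ on at most $h$ points. Let $t\ge1$ and assume this for all $u<t$. Clusters are nonempty, so $p_j^0\le p_j^u+h/N\le(h+1)p_j^u$. By (4), Cauchy–Schwarz and (5),
$$\begin{aligned}
\Phi(\pi_0,C^t)-\Phi(C^t)&=\Phi(\pi_0,C^1)-\Phi(C^t)+\sum_jp_j^0\|c_j^t-c_j^1\|^2\\
&\le\sum_{u=0}^{t-1}\eta_u+W(h+1)\sum_{u=1}^{t-1}\sum_jp_j^u(m_j^u)^2\\
&\le W\tau+W^2(h+1)\tau\le N^{-2}.
\end{aligned}$$
Lemma 4 with $s=1/N$ bounds the number of differences by $3\Lambda=h$. This completes the induction.

Now suppose that $\pi_0(x)=j$ and $\pi_t(x)=l\ne j$. The points that prefer $c_l^t$ to $c_j^t$ form a halfspace, which includes a closed halfspace containing $x$. Every point of the original cluster $j$ in that halfspace has changed owner, so there are at most $h$ of them. Thus $x$ is $h$-shallow in its original cluster.

Hence all the maps $\pi_t$ agree outside one set of at most $n$ points. On that set, $\pi_t$ is determined by the subsets cut off by $\binom k2$ halfspaces. Halfspaces have VC dimension $d+1$, so they cut off at most $(n+1)^{d+1}$ subsets. By the choice of $W$, we have $\pi_t=\pi_u$ for some $t<u$, and therefore $C^{t+1}=C^{u+1}$. This is impossible, since the potential never rises and $\eta_u>0$ by (5). ∎

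*Proof of Theorem 3.* A centroid moves in every iteration but the last. By Lemmas 7 and 6(b), each phase has at most
$$W\big(1+\tilde O(N^{-1/2}/\tau)\big)+1=\tilde O(N^{3/2})$$
iterations. There are at most $k$ phases and $k$ irregular iterations, which proves the first claim.

The irregular iterations and the first iterations of phases make at most $2kN$ reassignments in total. For any other iteration $t$, (5) lets us apply Lemma 4 with $\pi=\pi_{t-1}$ and $s=\sqrt{\eta_{t-1}}$. That iteration makes at most $\Lambda(1+N\sqrt{\eta_{t-1}}+N\eta_t)$ reassignments.

Sum these bounds using Lemma 6(a) and $\sum_t\eta_t\le R^2$. The total is $\tilde O(T+N+N^{3/4}\sqrt T)$. By the first claim, $T=\tilde O(N^{3/4}\sqrt T)$. ∎

*Proof of Theorem 4.* The high-probability bounds in parts 1 and 2 follow from Theorems 2 and 3.

If the event of Lemma 1 fails, the counting argument at the end of Lemma 7, applied to all of $S$, still bounds the run by $N^{O(1)}$ iterations. Each takes $N^{O(1)}$ time. The failure probability is $e^{-\Omega(\log^2N)}$, so this case adds $O(1)$ to the expected time.

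For part 3, Lemma 6(b) with $\tau=\sigma^2/N$ shows that the run stops within $\tilde O(\sqrt N)$ iterations. Now apply part 1. ∎

### A.7 Drift bound proof

*Proof of Theorem 5.* Use Lemma 1 with $q=2$. Then (2) holds with $b=O(d\ln(N/\sigma)+\ln^2N)$. Number the iterations $0,\dots,T-1$; all but iteration $0$ are regular. If $\beta N<4b$, there are at most $NT\le4bT/\beta$ examinations, which suffices. So assume $\beta N\ge4b$.

Any two clusters lie on opposite sides of a hyperplane. By (2), at most $\beta N/2$ points are within $\beta\sigma/8$ of it, so each of the two means is at least $\beta\sigma/16$ from it. For $t\ge1$, the centroids are therefore at least $\beta\sigma/8$ apart.

Let $\operatorname{gap}_t(x)$ be the difference between the two smallest distances from $x$ to the centroids $C^t$. If $t\ge1$ and $\operatorname{gap}_t(x)\le w$, the corresponding squared distances differ by at most $2Rw$. So $x$ is within $8Rw/(\beta\sigma)$ of a bisector. By (2),
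$$|\{x\in S:\operatorname{gap}_t(x)\le w\}|\le ANw+k^2b,\qquad A=\frac{16k^2R}{\beta\sigma^2}. \tag{6}$$

Put $L_t=\sum_{u=1}^{t-1}\max_jm_j^u$ and $L=L_T$. Between iterations $1\le t<t'$, a gap changes by at most $2(L_{t'}-L_t)$. If $x$ is examined at $t$ and next at $t'$, the pruning rule implies
$$\operatorname{gap}_t(x)\le2(L_{t'}-L_t). \tag{7}$$

Set aside the first and last examination of each point, at most $2N$ in total. By (6), at most $(A+k^2b)T$ of the others have gap at most $1/N$. Divide the rest into $O(\log(NR))$ classes with gap in $(w,2w]$, where $w=2^i/N$.

Fix a nonempty class. By (7), $w<2L$, so $[0,L]$ can be cut into at most $4L/w$ intervals of length at most $w/2$. Group the iterations by the interval containing $L_t$. There are at most $\min(T,4L/w)$ nonempty groups.

By (7), each point has at most one examination of this class in each group. Such a point has gap at most $3w$ in the group's first iteration. By (6), the class therefore has at most
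$$\min(T,4L/w)\,(3ANw+k^2b)\le12ANL+k^2bT$$
examinations. The total number of examinations is thus
$$O\big(N+AT+(ANL+k^2bT)\log(NR)\big).$$

Finally, (5) gives $\max_jm_j^t\le\sqrt{\eta_t/\beta}$. Cauchy–Schwarz then gives $L\le R\sqrt{T/\beta}$, which proves the first bound.

For fixed $k$ and $d$, assume also the event used in A.2–A.6. Lemma 6(a) gives $L=\beta^{-1/2}\,\tilde O(1+N^{-1/4}\sqrt T)$, and Theorem 3 gives $T=\tilde O(N^{3/4}\sqrt T)$. These prove the second bound. ∎
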